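# Stability of distributed moving horizon estimation for noise-free linear systems: A direct proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the stability theorem of Li and Yin (arXiv:2406.05966, Theorem 1) for distributed moving horizon estimation with recursive arrival costs. The setting is theirs: the system is linear and noise-free, the true state is feasible, an observability matrix has full column rank, and a matrix inequality holds at every instant. We correct misprinted indices, one of which would make the theorem false.

The proof has two steps: the matrix inequality forces the coupling to vanish, and the error decays exponentially when the coupling is sufficiently small. The spectral radius condition of the original theorem is not needed. The first step also shows that the original hypotheses cannot all hold for two or more subsystems. The second step does apply to coupled systems. So does a separate short argument for convex constraints and an arrival cost centered at the previous estimate, under the same inequality shifted by one instant.

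**Keywords:** Distributed state estimation, moving horizon estimation, arrival cost, exponential convergence

## 1 Introduction

In partition-based distributed moving horizon estimation (DMHE), each subsystem estimates its own state by constrained least squares over a finite window. The other subsystems enter through their previous estimates, and older data enter through an arrival cost. A stability proof has to control both sources of error.

In [1], stability of centralized constrained estimation was established using monotone bounded optimal costs. In [2] and its revision [3], this method was extended to partitioned systems, with the arrival cost centered at the previous estimate. In [4], Li and Yin generated both the center and the weight of the arrival cost by a Kalman-type recursion, and adapted the analysis of [3]. Their proof, the only one we know, computes an unconstrained transit cost and compares it with a constrained one. It then bounds the accumulated optimal costs and eliminates the initial error from the window equations.

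Our argument uses no transit costs, accumulated costs or elimination. It proceeds as follows: 1) we test the matrix inequality of [4] on a free trajectory and find that the coupling vanishes; 2) we prove exponential convergence for observable subsystems with sufficiently weak coupling. These two steps prove the theorem.

The first step shows that the hypotheses of [4] can be met only by a single subsystem. For this reason, Section 4 also treats the arrival cost of [3], for which the matrix inequality can hold in coupled systems. Sections 4 and 5 are not used in the proof of the theorem.

The tools are standard. The covariance comparison in the second step is classical Kalman filter theory [5, 6], and weak-coupling conditions for distributed Kalman filters appear in [7, 8]. The first-order optimality inequality in Section 4 is used in [3, Lemma 9], and it is applied at the true trajectory in [9]. Lyapunov functions for centralized moving horizon estimation are constructed in [10].

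## 2 Preliminaries

### 2.1 Notation

We write $\|z\|_M^2=z^{\mathrm T}Mz$. Unweighted norms are Euclidean or spectral, and symmetric matrices are compared in the semidefinite order. The symbols $\mathrm{col}$ and $\mathrm{diag}$ denote vertical and block diagonal stacking, and $\rho$ is the spectral radius.

### 2.2 System description

Consider a noise-free system made of $n\ge1$ subsystems:

$$x_{k+1}=Ax_k,\qquad y_k=Cx_k,\qquad A=[A_{il}],\quad C=\mathrm{diag}\{C_{11},\dots,C_{nn}\}.$$

The true state remains in a closed set $\mathbb X=\mathbb X^1\times\dots\times\mathbb X^n$. The weights $Q=\mathrm{diag}\{Q_i\}$ and $R=\mathrm{diag}\{R_i\}$ are positive definite.

Let $A_d=\mathrm{diag}\{A_{ii}\}$ and $A_r=A-A_d$. Let $B_i$ be the $i$th block column of $CA$, and put $B=\mathrm{diag}\{B_i\}$. Let $\tilde B$ have $(i,l)$ block $B_l$ for $l\ne i$, and zero diagonal blocks. In [4], $B$ and $\tilde B$ are written $\mathbf CA^*$ and $\mathbf C\tilde A$. With $Y_j=\mathrm{col}\{y_j,\dots,y_j\}$ and $\mathbf R=\mathrm{diag}\{R,\dots,R\}$, each having $n$ blocks,

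$$x_{j+1}=A_dx_j+A_rx_j,\qquad Y_{j+1}=Bx_j+\tilde Bx_j. \tag{1}$$

We also use

$$S=C^{\mathrm T}R^{-1}C,\qquad G=B^{\mathrm T}\mathbf R^{-1}B,\qquad \ell(u,v)=\|v-A_du\|_{Q^{-1}}^2+\|u\|_G^2 .$$

### 2.3 Problem formulation

Fix a window length $N\ge1$. Let $\hat x_{j|k}$ be the estimate of $x_j$ computed at instant $k$, and set

$$e_{j|k}=x_j-\hat x_{j|k},\qquad E_k=\mathrm{col}\{e_{k-N+1|k},\dots,e_{k|k}\},\qquad \mathbf e_k=\mathrm{col}\{e_{k-N|k},E_k\}.$$

Define $O=\mathrm{col}\{B,BA_d,\dots,BA_d^{N-1}\}$ and $M_1=\mathrm{col}\{A_d,\dots,A_d^N\}$. Let $M_2$ and $\Gamma$ be the block lower triangular Toeplitz matrices with first block columns

$$\mathrm{col}\{A_r,A_dA_r,\dots,A_d^{N-1}A_r\}\quad\text{and}\quad\mathrm{col}\{\tilde B,BA_r,\dots,BA_d^{N-2}A_r\}.$$

Theorem 1 of [4] asserts, under Assumption 1 below, that

$$E_k=FE_{k-1}+\alpha_k,\qquad \alpha_k\to0,\qquad F=M_2-M_1(O^{\mathrm T}O)^{-1}O^{\mathrm T}\Gamma, \tag{2}$$

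and that $E_k\to0$ if $\rho(F)<1$. This statement presupposes that $O$ has full column rank.

## 3 Distributed moving horizon estimation with recursive arrival costs

### 3.1 The estimator and its arrival cost

At instant $k\ge N+1$, put $\tilde x_j=\hat x_{j|k-1}$. The estimates $\hat x_{k-N|k},\dots,\hat x_{k|k}$ minimize

$$
\begin{aligned}
\Phi_k(z)={}&\|z_{k-N}-\bar x_{k-N}\|^2_{P_{k-N}^{-1}}+\|y_{k-N}-Cz_{k-N}\|^2_{R^{-1}}\\
&+\sum_{j=k-N}^{k-1}\Big(\|z_{j+1}-A_dz_j-A_r\tilde x_j\|^2_{Q^{-1}}+\|Y_{j+1}-Bz_j-\tilde B\tilde x_j\|^2_{\mathbf R^{-1}}\Big)
\end{aligned}\tag{3}
$$

subject to $z_k\in\mathbb X$. Up to an additive constant, (3) is the sum of the costs of the $n$ separate local problems in [4, (26)].

With $t=k-N-1$, the arrival cost is updated by

$$
\begin{aligned}
\bar x_{t+1}&=A_d\breve x_t+A_r\tilde x_t, & P_{t+1}&=Q+A_d\breve P_tA_d^{\mathrm T},\\
\breve x_{t+1}&=\bar x_{t+1}+L_t(Y_{t+1}-B\breve x_t-\tilde B\tilde x_t),\quad & \breve P_{t+1}&=P_{t+1}-L_t\Sigma_tL_t^{\mathrm T},
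\end{aligned}\tag{4}
$$

where

$$\Sigma_t=B\breve P_tB^{\mathrm T}+\mathbf R,\qquad L_t=A_d\breve P_tB^{\mathrm T}\Sigma_t^{-1}=A_d(\breve P_t^{-1}+G)^{-1}B^{\mathrm T}\mathbf R^{-1}.$$

This is [4, (25)], with the innovation indexed as in the derivation preceding that formula. We allow any initial window, any $\breve x_0$, and any block diagonal $\breve P_0>0$.

Indexing a window by $0,\dots,N$, the homogeneous quadratic part of $\Phi_k$ is

$$q_k(z)=\|z_0\|^2_{P_{k-N}^{-1}+S}+q(z),\qquad q(z)=\sum_{j=0}^{N-1}\ell(z_j,z_{j+1}).$$

At the true window $\mathbf x_k=\mathrm{col}\{x_{k-N},\dots,x_k\}$, the four kinds of residual in (3) are, by (1),

$$x_{k-N}-\bar x_{k-N},\qquad 0,\qquad A_re_{j|k-1},\qquad \tilde Be_{j|k-1}. \tag{5}$$

### 3.2 Stability analysis

**Lemma 1.** *If $O$ has full column rank, then $q$ is positive definite.*

**Proof.** If $q(z)=0$, then $z_j=A_d^jz_0$ for all $j$, and $Oz_0=0$. Hence $z=0$. $\square$

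To state the assumption of [4], put

$$Z_t=(P_t^{-1}+S+G)^{-1},\qquad \Pi_t=Q+A_dZ_tA_d^{\mathrm T},$$

$$K=\mathrm{diag}\Big\{\sum_{i\ne l}A_{il}^{\mathrm T}Q_i^{-1}A_{il}\Big\}_{l=1}^n,\qquad D=nK+n(n-1)G.$$

For $z=\mathrm{col}\{z_1,\dots,z_N\}$, define symmetric matrices $H_k$ and $W_k$ by

$$\|z\|^2_{H_k}=\|z_1\|^2_{\Pi_{k-N}^{-1}}+\sum_{j=1}^{N-1}\ell(z_j,z_{j+1}),\qquad
\|z\|^2_{W_k}=\|z_1\|^2_{P_{k-N}^{-1}+S}+\sum_{j=1}^N\|z_j\|_D^2 .$$

**Assumption 1** ([4]). *$W_k\le H_k$ for all $k\ge N+1$.*

**Remark 1.** After reordering coordinates, $H_k$ and $W_k$ are the direct sums of the local matrices of [4]. Two corrections are needed in the printed formula for the $l$th local matrix $W$. The term $C^{\mathrm T}R^{-1}C$ must be its $l$th diagonal block, for the dimensions to agree. The block column $\tilde A_{i,[:,i]}$, which is zero by definition, must be $\tilde A_{i,[:,l]}$, the column that multiplies the error of subsystem $l$. This gives the term $n(n-1)G$ in $D$. Section 5.2 shows that the theorem is false without that term.

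**Proposition 1.** *If $n\ge2$ and Assumption 1 holds for the weights generated by (4), then $A_r=0$ and $C=0$.*

**Proof.** Test $W_{t+N}\le H_{t+N}$ on $z_j=A_d^{j-1}\xi$. Since $\ell(z_j,z_{j+1})=\|z_j\|_G^2$, we get

$$\|\xi\|^2_{\Pi_t^{-1}}\ge\|\xi\|^2_{P_t^{-1}+S}+\sum_{j=1}^N\|z_j\|^2_{D-G}.$$

For $n\ge2$ we have $D-G\ge G+nK\ge0$. Keeping only the term $j=1$ gives

$$\Pi_t^{-1}\ge P_t^{-1}+S+G+nK\ge Z_t^{-1}. \tag{6}$$

Thus $Z_t\ge\Pi_t$, and so $\Pi_t\ge Q+A_d\Pi_tA_d^{\mathrm T}$. Iterating this with $t$ fixed yields

$$\Pi_t\ge X:=\sum_{j\ge0}A_d^jQ(A_d^j)^{\mathrm T}.$$

In particular the series converges, and $A_d^j\to0$ because $Q>0$.

On the other hand, (4) gives $\breve P_t\le P_t$ for $t\ge1$. By induction, $P_t\le X+A_d^t\breve P_0(A_d^t)^{\mathrm T}$. Inserting both bounds in (6),

$$0\le S+G+nK\le X^{-1}-\big(X+A_d^t\breve P_0(A_d^t)^{\mathrm T}\big)^{-1}\longrightarrow0 .$$

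Hence $S=K=0$, which means $C=0$ and $A_r=0$. $\square$

**Proposition 2.** *Fix $A_d,C,Q,R,\breve P_0$ and $N$, and suppose that $O$ has full column rank when $A_r=0$. There is $\varepsilon_0>0$ such that, whenever $\|A_r\|\le\varepsilon_0$, the error $\mathbf e_k$ of (3)–(4) tends to zero exponentially.*

**Proof.** Let $\varepsilon=\|A_r\|$ be small and let $t=k-N-1$. The letter $c$ denotes constants independent of $k$ and $A_r$. The matrix $B^{\mathrm T}\mathbf R^{-1}\tilde B$ has zero diagonal blocks, and its other blocks are $\sum_mA_{mi}^{\mathrm T}C_{mm}^{\mathrm T}R_m^{-1}C_{mm}A_{ml}$ with $i\ne l$. Each summand contains a block of $A_r$, so

$$\|B^{\mathrm T}\mathbf R^{-1}\tilde B\|\le c\varepsilon. \tag{7}$$

*The arrival cost.* Completing the square gives, for every matrix $L$,

$$(A_d-LB)\breve P_t(A_d-LB)^{\mathrm T}+Q+L\mathbf RL^{\mathrm T}=\breve P_{t+1}+(L-L_t)\Sigma_t(L-L_t)^{\mathrm T}. \tag{8}$$

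At $A_r=0$ the pair $(A_d,B)$ is observable. Hence some fixed $L$ makes $A_d-LB$ a strict contraction in some norm, uniformly for small $\varepsilon$. Iterating (8) with this $L$ gives $\breve P_t\le cI$. Taking $L=L_t$ then gives $\breve P_{t+1}\ge Q$ and

$$(A_d-L_tB)\breve P_t(A_d-L_tB)^{\mathrm T}\le\breve P_{t+1}-Q\le\lambda^2\breve P_{t+1}$$

for a fixed $\lambda\in(0,1)$. That is, $\|\breve P_{t+1}^{-1/2}(A_d-L_tB)\breve P_t^{1/2}\|\le\lambda$.

Put $\eta_t=x_t-\breve x_t$ and $f_t=\|\eta_t\|_{\breve P_t^{-1}}$. Subtracting (4) from (1),

$$x_{t+1}-\bar x_{t+1}=A_d\eta_t+A_re_{t|k-1},\qquad
\eta_{t+1}=(A_d-L_tB)\eta_t+(A_r-L_t\tilde B)e_{t|k-1}. \tag{9}$$

By (7) and the second formula for $L_t$, we have $\|L_t\tilde B\|\le c\varepsilon$. Therefore

$$f_{t+1}\le\lambda f_t+c\varepsilon\|\mathbf e_{k-1}\|. \tag{10}$$

*The window.* Let $g=\nabla\Phi_k(\mathbf x_k)$. Since the true window is feasible,

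$$0\ge\Phi_k(\mathbf x_k-\mathbf e_k)-\Phi_k(\mathbf x_k)=q_k(\mathbf e_k)-g^{\mathrm T}\mathbf e_k .$$

By Lemma 1 and continuity in $A_r$, we have $\|z\|^2\le c\,q(z)\le c\,q_k(z)$. Hence $\|\mathbf e_k\|\le c\|g\|$.

The gradient $g$ is linear in the residuals (5), with bounded coefficients because $P_{k-N}\ge Q$. The last residual enters only through $B^{\mathrm T}\mathbf R^{-1}\tilde Be_{j|k-1}$. So (7) and (9) give

$$\|\mathbf e_k\|\le cf_t+c\varepsilon\|\mathbf e_{k-1}\|. \tag{11}$$

By (10) and (11), the pair $(f_{t+1},\|\mathbf e_k\|)$ is bounded componentwise by the nonnegative matrix $\begin{bmatrix}\lambda&c\varepsilon\\ c&c\varepsilon\end{bmatrix}$ applied to the preceding pair. The spectral radius of this matrix equals $\lambda$ at $\varepsilon=0$, so it is less than one for small $\varepsilon$. $\square$

**Theorem 1.** *Consider the estimator (3)–(4) for the system of Section 2.2. If $O$ has full column rank and Assumption 1 holds, then (2) holds. Moreover, $E_k$ and $\alpha_k$ tend to zero exponentially, with no condition on $\rho(F)$.*

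**Proof.** We have $A_r=0$, by definition if $n=1$ and by Proposition 1 if $n\ge2$. By Proposition 2, $E_k\to0$ exponentially. So does $\alpha_k:=E_k-FE_{k-1}$. $\square$

**Remark 2.** For $n\ge2$, Proposition 1 also gives $C=0$, and hence $O=0$. The theorem of [4] is therefore vacuous for two or more subsystems, and Proposition 1 alone proves that case. Proposition 2 is a nonvacuous replacement for the same estimator. It does not use Assumption 1 or convexity of $\mathbb X$, and it allows coupled and unstable systems.

**Remark 3.** In [4], one symbol denotes the blocks of both $\Pi_{k-N}$ and $P_{k-N+1}$. We have used its definition at the place where $H_k$ is constructed. With the other reading, (6) becomes $P_{t+1}^{-1}\ge P_t^{-1}+S+G+nK$. The bound $P_t^{-1}\le Q^{-1}$ then forces $S=K=0$, so Theorem 1 holds under either reading.

## 4 Arrival costs centered at the previous estimate

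The proof of [4, Proposition 2] bounds the weighted norm of $x_{k-N}-\bar x_{k-N}$ by that of $x_{k-N}-\tilde x_{k-N}$. No justification is given for the recursive center (4), but the bound is immediate if $\bar x_{k-N}=\tilde x_{k-N}$, as in [3]. That proof also needs to compare $W_k$ with $H_{k-1}$, which is Assumption 1 when $P_t$ is constant. In this setting, too, there is a direct proof.

**Theorem 2.** *Consider (3) for the system of Section 2.2, with $\bar x_{k-N}=\hat x_{k-N|k-1}$ and arbitrary block diagonal weights $P_t>0$. Suppose that $\mathbb X$ is convex, $O$ has full column rank, and $W_k\le H_{k-1}$ for all $k\ge N+1$. Then $E_k\to0$ exponentially. In particular, (2) holds.*

**Proof.** Let $V_k=\|E_k\|^2_{H_k}$, and let $\Phi_k^*$ be the optimal value of (3). Since

$$\min_u\big(\|u\|^2_{Z_t^{-1}}+\|v-A_du\|^2_{Q^{-1}}\big)=\|v\|^2_{\Pi_t^{-1}},$$

we have $q_k(\mathbf e_k)\ge V_k$. Expand $\Phi_k$ about its constrained minimizer. By convexity of $\mathbb X$, the linear term in the direction $\mathbf e_k$ is nonnegative, so

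$$\Phi_k(\mathbf x_k)\ge\Phi_k^*+q_k(\mathbf e_k)\ge\Phi_k^*+V_k. \tag{12}$$

By (5), $\Phi_k(\mathbf x_k)=\|e_{k-N|k-1}\|^2_{P_{k-N}^{-1}}+\delta_k$, where

$$\delta_k=\sum_{j=k-N}^{k-1}\Big(\|A_re_{j|k-1}\|^2_{Q^{-1}}+\|\tilde Be_{j|k-1}\|^2_{\mathbf R^{-1}}\Big)\le\frac{n-1}{n}\sum_{j=k-N}^{k-1}\|e_{j|k-1}\|_D^2 .$$

The inequality is Cauchy–Schwarz applied to the $n-1$ off-diagonal blocks in each block row. As $(1+\frac1n)\frac{n-1}n\le1$, it follows that

$$\Phi_k(\mathbf x_k)+\delta_k/n\le\|E_{k-1}\|^2_{W_k}\le V_{k-1}. \tag{13}$$

Between the true and the estimated window, the residuals under the sum in (3) differ by $e_{j+1|k}-A_de_{j|k}$ and $-Be_{j|k}$. Hence $q(\mathbf e_k)\le2\Phi_k^*+2\delta_k$. Together with (12) and (13), this gives

$$V_k+\frac1{2n}\,q(\mathbf e_k)\le V_{k-1}. \tag{14}$$

The matrices $H_k$ are bounded because $\Pi_t\ge Q$. By Lemma 1, $V_k\le\kappa\,q(\mathbf e_k)$ for a constant $\kappa>0$. So (14) shows that $V_k$, and then $q(\mathbf e_k)$, decay geometrically. Lemma 1 gives the same for $\mathbf e_k$. $\square$

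## 5 Application to two systems with scalar subsystems

### 5.1 A coupled system covered by Theorem 2

Take $n=2$, all $A_{il}=\frac14$, $C=Q=I$ and $R=P_t=4I$. Then $O$ has full column rank, and

$$S=\tfrac14I,\qquad G=\tfrac1{32}I,\qquad D=\tfrac3{16}I,\qquad \Pi_t=\tfrac{19}{17}I.$$

Since $(v-u/4)^2\ge v^2/2-u^2/16$, for every $N\ge1$ we have

$$H_{k-1}\ge\mathrm{diag}\big\{(\tfrac{17}{19}-\tfrac1{16})I,\tfrac7{16}I,\dots,\tfrac7{16}I\big\}\ge\mathrm{diag}\big\{\tfrac{11}{16}I,\tfrac3{16}I,\dots,\tfrac3{16}I\big\}=W_k .$$

### 5.2 The index correction is necessary

Reading $\tilde A_{i,[:,i]}$ literally replaces $D$ by $nK$. We show that (2) can then fail for (3)–(4). Take

$$n=6,\quad N=2,\quad A_{ii}=1,\quad A_{il}=\tfrac16\ (i\ne l),\quad C=R=I,\quad Q=\tau I,\quad \mathbb X=[-1,1]^6,\quad x_k\equiv0 .$$

Then $O$ has full column rank, $G=\frac{41}{36}I$ and $nK=\frac5{6\tau}I$. Because $P_t\ge Q$ and $(z_2-z_1)^2-\frac56z_2^2\ge-5z_1^2$, each local form of $H_k-W_k$ is at least $(\frac5{36}-\frac{41}{6\tau})z_1^2$. The literal assumption thus holds for $\tau\ge50$.

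Start each subsystem from the window $(0,0,1)$, with $\breve x_0=0$ and $\breve P_0=\frac{\tau}{1+\tau}I$. By symmetry, all subsystems have the same window $(a_k,b_k,s_k)$, and we write the other variables as scalars too. We claim that, for large $\tau$ and all $k\ge2$,

$$|a_k|\le3,\qquad |b_k|\le2,\qquad |s_k|=1,\qquad |\breve x_{k-2}|\le12 .$$

This holds at $k=2$. Assume it at $k-1$. The recursion (4) gives

$$\breve x_{k-2}=(1-\theta)\breve x_{k-3}+(\tfrac56-\tfrac{80}{41}\theta)a_{k-1},\qquad \theta=\frac{G}{\breve P_{k-3}^{-1}+G}\in[\tfrac12,1].$$

So $|\breve x_{k-2}|\le12$, and (4) also gives $|\bar x_{k-2}|\le15$. Up to a constant, the local cost is

$$\tfrac{77}{36}\big(a+\tfrac{80}{77}b_{k-1}\big)^2+\tfrac{41}{36}\big(b+\tfrac{80}{41}s_{k-1}\big)^2+\frac{(a-\bar x_{k-2})^2}{P_{k-2}}+\frac{(b-a-\frac56b_{k-1})^2+(s-b-\frac56s_{k-1})^2}{\tau}.$$

Choosing $s=0$ and making the first two squares vanish shows that the minimum is at most an absolute constant times $1/\tau$. Therefore, as $\tau\to\infty$ and uniformly in $k$,

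$$a_k=-\tfrac{80}{77}b_{k-1}+o(1),\qquad b_k=-\tfrac{80}{41}s_{k-1}+o(1).$$

Finally, $s_k$ is the projection onto $[-1,1]$ of $b_k+\frac56s_{k-1}=-\frac{275}{246}s_{k-1}+o(1)$. For a fixed large $\tau$ this gives $s_k=-s_{k-1}$, which completes the induction. It also gives

$$|s_k-b_k-\tfrac56s_{k-1}|\ge\tfrac1{10}\qquad\text{for all }k\ge3. \tag{15}$$

Now $[-A_d\ \ I]M_1=0$ and $[-A_d\ \ I]M_2=[0\ \ A_r]$. So (2) would imply $e_{k|k}-A_de_{k-1|k}-A_re_{k-1|k-1}\to0$, which contradicts (15).

## 6 Concluding Remarks

With its indices corrected, the stability theorem of [4] follows from one test of its matrix inequality and a two-variable contraction estimate. Its hypotheses, however, exclude every partition into two or more subsystems. For noise-free coupled systems with feasible true states and the stated rank conditions, exponential convergence holds in two cases: the recursive arrival cost with sufficiently weak coupling, and the previous-estimate arrival cost with convex constraints and $W_k\le H_{k-1}$. Noisy and nonlinear systems are not treated here.
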